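\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\Min}{Min}
\DeclareMathOperator*{\Max}{Max}
\newcommand{\stat}[2]{\par\medskip{\bf #1.} {\it #2}\par\medskip}
\newcommand{\pf}{{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\newcommand{\rem}[1]{\par\medskip{\it Remark #1.} }

\title{Linear vector optimization duality for arbitrary convex cones:\\ necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\textbf{Abstract.} Bo\c t, Grad and Wanka proved that the classical linear vector optimization problem and a dual with a vector objective function have the same efficient values if the ordering cone is pointed, convex and closed. We allow any pointed convex ordering cone $K$ and, besides the linear constraints, any convex constraint cone $S$. Their dual is the first member of a sequence of duals with $r$ lexicographic levels, and we determine exactly for which $S$, $K$ and $r$ their theorem holds. Strong duality holds for all data and all efficient solutions, without a regularity condition, if and only if $r$ is at least a geometric invariant of $S$ and $K$. For semidefinite cones of orders $p,q\geq 2$ this invariant is $p+q-1$. For such $r$, the dual efficient values are always limits of primal values if and only if no face of $K$ has an unbounded base. The two sets of efficient values always coincide if and only if, in addition, $S$ is polyhedral.

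\section{Introduction and preliminaries}

All spaces in this note are finite-dimensional. We write $\cl C$, $\inte C$ and $\spn C$ for the closure, the interior and the linear hull of a set $C$. Cones contain the origin and are not assumed to be closed. For a cone $C$ we put $\dot C=C\setminus\{0\}$ and $C^{*0}=\{\lambda:\lambda^Ty>0\ \forall y\in\dot C\}$. A \textit{base} of a convex cone $C\neq\{0\}$ is a set $\{y\in C:\lambda^Ty=1\}$ with $\lambda\in C^{*0}$. It is bounded exactly when $\|y\|\leq c\lambda^Ty$ on $C$ for some $c>0$. A convex cone $G\subseteq C$ is a \textit{face} of $C$ if $y,y'\in C$ and $y+y'\in G$ imply $y,y'\in G$. Thus $C$ is a face of itself, and a face of a face is a face. For every face $G$ the set $C\setminus G$ is convex and, since $\spn G=G-G$, one has $C\cap\spn G=G$.

The \textit{leading index} of a nonzero vector is the position of its first nonzero coordinate. The \textit{lexicographic cone} $\LL_r\subseteq\R^r$ consists of $0$ and the vectors whose first nonzero coordinate is positive. It is convex, $\LL_r\cap(-\LL_r)=\{0\}$ and $\LL_r\cup(-\LL_r)=\R^r$. With $e_r=(0,\dots,0,1)^T\in\R^r$ we have
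\begin{equation}\label{eps}
u\in\dot\LL_r\ \Longrightarrow\ u-\varepsilon e_r\in\dot\LL_r\quad\mbox{for all small }\varepsilon>0.
\end{equation}
By $H_i$ we denote the subspace of the vectors whose first $i-1$ coordinates vanish.

Throughout, $K\subseteq\R^k$ is a convex cone with $K\neq\{0\}$ which is \textit{pointed}, i.e. $K\cap(-K)=\{0\}$. Hence $\dot K$ is convex and $\dot K+K=\dot K$. For $M\subseteq\R^k$ the sets of \textit{minimal} and of \textit{maximal} elements are $\Min(M,K)=M\setminus(M+\dot K)$ and $\Max(M,K)=M\setminus(M-\dot K)$. A feasible point of a vector minimization (maximization) problem is \textit{efficient} if its objective value is minimal (maximal) among all feasible values.

Fix a convex cone $S\subseteq\R^s$. Our primal problem is
$$(P)\qquad\Min_{x\in\cA}Lx,\qquad \cA=\{x\in X:Ax=b\},\qquad X=S\times\R^n_+,$$
with $L\in\R^{k\times(s+n)}$, $A\in\R^{m\times(s+n)}$ and $b\in\R^m$. The words ``for all data'' mean for all $n,m,L,A,b$, the cones $S$ and $K$ being fixed. Free variables are available as differences of nonnegative ones. The \textit{classical} linear vector optimization problem is the case $s=0$.

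Duality for the classical problem was developed by Isermann \cite{Is}, whose theory needs $b\neq0$. This restriction is absent from the Lagrange-type dual $(D^L)$ coming from Jahn's work \cite{Ja}, and from the set-valued dual of Hamel, Heyde, L\"ohne, Tammer and Winkler \cite{H5}. Bo\c t, Grad and Wanka \cite{BGW} studied the dual
$$(D)\qquad\Max\big\{Ub+v:\ \lambda\in K^{*0},\ U\in\R^{k\times m},\ v\in\R^k,\ \lambda^Tv=0,\ (L-UA)^T\lambda\in\R^n_+\big\}.$$
Their main result \cite[Theorems 2--4 and Corollary 1]{BGW} says that $(P)$ and $(D)$ have the same efficient values if $s=0$ and $K$ is closed. They obtain the same for $(D^L)$. Bo\c t and Grad \cite{BG} later carried $(D)$ over to infinite-dimensional spaces. Outside the polyhedral case, however, a dual with a single weight vector $\lambda$ reaches only the \textit{properly efficient} solutions, i.e. the minimizers of $\lambda^TLx$ on $\cA$ for some $\lambda\in K^{*0}$, and it needs a regularity condition to do so (see \cite{DVO}).

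It is known that several weight vectors, compared lexicographically, reach further. Mart\'inez-Legaz used them for multiobjective duality \cite{ML1} and for describing the efficient points of polyhedra with respect to compatible preorders \cite{ML2}; see also Gorokhovik \cite{Go}. In scalar optimization, regularity conditions are removed in a similar way by the facial reduction of Borwein and Wolkowicz \cite{BW}; see \cite{LP,LMT,Sc} for exact duals and for bounds on the number of steps. Following these ideas we consider, for $r\geq1$, the problem
$$(D^L_r)\qquad\Max_{(\Lambda,Z,w)\in\cB^L_r}w,$$
where $\cB^L_r$ is the set of all $(\Lambda,Z,w)\in\R^{r\times k}\times\R^{r\times m}\times\R^k$ with
$$\Lambda(\dot K)\subseteq\dot\LL_r,\qquad(\Lambda L-ZA)(X)\subseteq\LL_r,\qquad Zb-\Lambda w\in\LL_r,$$
and the problem
$$(D_r)\qquad\Max_{(\Lambda,U,v)\in\cB_r}Ub+v,$$
where $\cB_r$ is the set of all $(\Lambda,U,v)\in\R^{r\times k}\times\R^{k\times m}\times\R^k$ with
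$$\Lambda(\dot K)\subseteq\dot\LL_r,\qquad\Lambda(L-UA)(X)\subseteq\LL_r,\qquad\Lambda v=0.$$
Their sets of objective values are denoted by $W_r$ and $V_r$, respectively. Appending zero rows shows that both sets increase with $r$. For $r=1$ and $s=0$ these problems are $(D^L)$ and $(D)$.

The existence of lexicographic multipliers of some length is the known part of the matter. We ask how many levels are needed, and when converse duality holds. The answers involve the following two notions. Let $\rho(S,K)$ be the largest $r\geq1$ for which there are $\Psi\in\R^{r\times s}$ and $\Lambda\in\R^{r\times k}$ with
\begin{equation}\label{rho}
\Psi(S)+\Lambda(K)=\LL_r,\qquad0\notin\Lambda(\dot K),\qquad e_r\in\Lambda(K).
\end{equation}
For $s=0$ we write $\rho(K)$. This is the largest $r$ such that $\dot\LL_r$ is a linear image of $\dot K$. The second notion is the condition
$$(BB)\qquad\mbox{no face of $K$ has an unbounded base.}$$
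It allows faces that have no base at all.

Our main result is Corollary 1. It shows that strong duality holds for all data if and only if $r\geq\rho(S,K)$, and that
$$\Min(L(\cA),K)=\Max(W_r,K)$$
whenever $r\geq\rho(S,K)$, $(BB)$ holds and $L(\cA)$ is closed. It also identifies all triples $(S,K,r)$ for which this equality holds for all data. In Section 3 we transfer the results to $(D_r)$, recover the theorem of \cite{BGW} together with its converse, and compute $\rho$ for semidefinite cones. To our knowledge, the exact number of levels and the characterization through $(BB)$ are new even for $s=0$. The infinite-dimensional setting of \cite{BG} is not treated here.

\section{Weak, strong and converse duality for $(P)$ and $(D^L_r)$}

We begin with the lexicographic separation theorem (cf. \cite{MS}).

\stat{Lemma 1}{If $C$ is a nonempty convex set and $0\notin C$, there are $q\geq1$ and a linear map $\Phi$ with $\Phi(C)\subseteq\dot\LL_q$.}

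Indeed, one takes as first row of $\Phi$ a nonzero functional that is nonnegative on $C$, and repeats this inside its kernel for as long as the kernel meets $C$.

We shall also use a simple normalization. Suppose that $\Lambda(\dot K)\subseteq\dot\LL_q$, and let $j$ be the largest leading index of a vector in $\Lambda(\dot K)$. The matrix $\Lambda'$ formed by the first $j$ rows of $\Lambda$ satisfies $\Lambda'(\dot K)\subseteq\dot\LL_j$ and $e_j\in\Lambda'(K)$. We call this \textit{truncation}, and apply it simultaneously to any matrix $Z$ accompanying $\Lambda$. It preserves dual feasibility, because deleting the last $q-j$ coordinates maps $\LL_q$ into $\LL_j$.

The next lemma is our main tool. Its basic step, adding a large multiple of one level to the next, is familiar for polyhedra (compare the triangular matrices in \cite{ML2}). The point is that for an arbitrary convex cone levels can be merged until the cone fills a whole lexicographic cone.

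\stat{Lemma 2}{Let $Q\subseteq\LL_q$ be a convex cone with $e_q\in Q$, and let $T\subseteq\LL_q$ be a polyhedral cone. Then there are $p\in\{1,\dots,q\}$ and $\Gamma\in\R^{p\times q}$ such that
$$\Gamma(\dot Q)=\dot\LL_p,\qquad\Gamma(T)\subseteq\LL_p,\qquad\Gamma e_q=e_p.$$}

\pf We use induction on $q$. If $Q=\LL_q$, which is the case for $q=1$, take the identity. Otherwise let $i$ be the largest index with $\LL_q\cap H_i\not\subseteq Q$. As $e_q\in Q$, we have $i<q$ and $\LL_q\cap H_{i+1}\subseteq Q$. Hence there is $a\in H_i\setminus Q$ with $a_i=1$.

Every $u\in Q\cap H_i$ with $u_i>0$ satisfies $u_{i+1}\geq a_{i+1}u_i$. Otherwise $a-u/u_i$ would belong to $\LL_q\cap H_{i+1}\subseteq Q$, which would give $a\in Q$. The cone $T\cap H_i$ has finitely many generators, and each of them satisfies either $u_i>0$, or $u_i=0\leq u_{i+1}$. Consequently, for a large $c$,
\begin{equation}\label{merge}
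u_{i+1}+cu_i>0\quad\mbox{for all }u\in(Q\cup T)\cap H_i\mbox{ with }u_i>0.
\end{equation}
Define $\Gamma_0u=(u_1,\dots,u_{i-1},u_{i+1}+cu_i,u_{i+2},\dots,u_q)^T\in\R^{q-1}$. Then $\Gamma_0e_q=e_{q-1}$, and $\Gamma_0u\in\dot\LL_{q-1}$ for every nonzero $u\in Q\cup T$. The latter follows from \eqref{merge} if the leading index of $u$ is $i$, and is immediate otherwise. Apply the induction hypothesis to $\Gamma_0(Q)$ and $\Gamma_0(T)$, and compose the resulting map with $\Gamma_0$.\eop

\rem{1} Apply Lemma 1 to $\dot K$, truncate, and use Lemma 2 with $T=\{0\}$. This gives a linear map $\Lambda$ with $\Lambda(\dot K)=\dot\LL_p$ for some $p\geq1$. Any such map satisfies \eqref{rho} with $\Psi=0$. Since $\LL_r$ spans $\R^r$, it follows that our invariants are well defined, and
$$1\leq\rho(K)\leq\rho(S,K)\leq s+k,\qquad\rho(K)\leq k.$$

We turn to the duality statements.

\stat{Theorem 1}{{\rm (weak duality)} For every $r$ one has $W_r\cap(L(\cA)+\dot K)=\emptyset$.}

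\pf For $x\in\cA$ and $(\Lambda,Z,w)\in\cB^L_r$,
\begin{equation}\label{weak}
\Lambda(Lx-w)=(\Lambda L-ZA)x+(Zb-\Lambda w)\in\LL_r.
\end{equation}
If $w-Lx$ were in $\dot K$, the left-hand side would lie in $-\dot\LL_r$.\eop

With $\rho(S,K)$ levels, a feasible dual attains every value that weak duality permits.

\stat{Theorem 2}{Let $r\geq\rho(S,K)$. If
\begin{equation}\label{rec}
\mbox{there is no $x\in X$ with $Ax=0$ and $Lx\in-\dot K$,}
\end{equation}
then $W_r=\R^k\setminus(L(\cA)+\dot K)$. If \eqref{rec} fails, then $W_r=\emptyset$.}

\pf If $(\Lambda,Z,w)\in\cB^L_r$, $x\in X$ and $Ax=0$, then $\Lambda Lx\in\LL_r$, so $Lx\notin-\dot K$. This proves the last assertion.

Now assume \eqref{rec} and let $w\notin L(\cA)+\dot K$. By Theorem 1 it suffices to show that $w\in W_r$. The convex set
$$C=\{(Lx+y-tw,\ tb-Ax):x\in X,\ y\in\dot K,\ t\geq0\}\subseteq\R^k\times\R^m$$
does not contain $0$. Indeed, a representation of $0$ with $t=0$ contradicts \eqref{rec}, and one with $t>0$ gives $w=L(x/t)+y/t\in L(\cA)+\dot K$. By Lemma 1 there is a matrix $(\Lambda,Z)$ mapping $C$ into the nonzero part of a lexicographic cone. Taking $x=0$ and $t=0$ we see that $\Lambda$ does the same with $\dot K$, so we may truncate. If $q$ rows remain, then $\Lambda(\dot K)\subseteq\dot\LL_q$, $\Lambda y_0=e_q$ for some $y_0\in\dot K$, and
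$$(\Lambda L-ZA)x+t(Zb-\Lambda w)+\Lambda y\in\LL_q\quad\forall x\in X\ \forall t\geq0\ \forall y\in\dot K.$$
By \eqref{eps}, applied to $-u$, a vector $u$ belongs to $\LL_q$ as soon as $u+\varepsilon e_q\in\LL_q$ for all $\varepsilon>0$. Choosing $y=\varepsilon y_0$ we therefore obtain $(\Lambda,Z,w)\in\cB^L_q$.

It remains to reduce the number of rows. Write $\Lambda L-ZA=(\Psi,\Xi)$, where $\Psi$ has $s$ columns, and apply Lemma 2 to
$$Q=\Psi(S)+\Lambda(K),\qquad T=\Xi(\R^n_+)+\R_+(Zb-\Lambda w).$$
For the resulting $\Gamma\in\R^{p\times q}$ we have $(\Gamma\Lambda,\Gamma Z,w)\in\cB^L_p$. Moreover, $\Gamma\Psi$ and $\Gamma\Lambda$ satisfy \eqref{rho} with $p$ rows. Thus $p\leq\rho(S,K)\leq r$ and $w\in W_p\subseteq W_r$.\eop

\stat{Theorem 3}{{\rm (strong duality)} Let $r\geq\rho(S,K)$. For every efficient solution $\bar x$ to $(P)$ there is an efficient solution to $(D^L_r)$ with objective value $L\bar x$.}

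\pf If $x\in X$ and $Ax=0$, then $\bar x+x\in\cA$. Hence the efficiency of $\bar x$ implies \eqref{rec}. It also means that $L\bar x\notin L(\cA)+\dot K$, so $L\bar x\in W_r$ by Theorem 2. By Theorem 1 no point of $L\bar x+\dot K$ lies in $W_r$.\eop

\stat{Theorem 4}{{\rm (converse duality)} Let $r\geq\rho(S,K)$, let $K$ satisfy $(BB)$ and let $w\in\Max(W_r,K)$. Then $w\in\cl L(\cA)$. If $L(\cA)$ or $L(\cA)+K$ is closed, then $w=L\bar x$ for an efficient solution $\bar x$ to $(P)$.}

\pf Put $M=L(\cA)$. Since $W_r\neq\emptyset$, Theorem 2 and the maximality of $w$ give
$$w\notin M+\dot K,\qquad w+\dot K\subseteq M+\dot K.$$
To show that $w\in\cl M$ we may assume $w\notin M$. Then the convex set $N=w-M$ is disjoint from $K$, and the face $G=K$ has the property
\begin{equation}\label{touch}
(N+y)\cap G\neq\emptyset\quad\forall y\in\dot G.
\end{equation}
Let $G\neq\{0\}$ be a face of $K$ of least dimension satisfying \eqref{touch}, and let $E=\spn G$. The convex set $N\cap E$ is nonempty by \eqref{touch} and is disjoint from the cone $G$. Separating the two sets within $E$, we find $\lambda\in E\setminus\{0\}$ with
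$$\lambda^Tz\leq0\leq\lambda^Tg\quad\forall z\in N\cap E\ \forall g\in G.$$
The set $G'=\{g\in G:\lambda^Tg=0\}$ is a face of $K$ of smaller dimension than $G$, and it satisfies \eqref{touch} as well. To see this, take $y\in G'\setminus\{0\}$ and $z\in N$ with $z+y\in G$. Then $z\in E$ and $0\leq\lambda^T(z+y)=\lambda^Tz\leq0$, so $z+y\in G'$.

The choice of $G$ now forces $G'=\{0\}$, i.e. $\lambda\in G^{*0}$. By $(BB)$ there is $c>0$ with $\|g\|\leq c\lambda^Tg$ on $G$. Fix $y\in\dot G$. For $\varepsilon>0$ choose by \eqref{touch} a point $z_\varepsilon\in N\cap E$ with $z_\varepsilon+\varepsilon y\in G$. Then
$$\|z_\varepsilon+\varepsilon y\|\leq c\lambda^T(z_\varepsilon+\varepsilon y)\leq c\varepsilon\lambda^Ty.$$
Thus $z_\varepsilon\to0$ as $\varepsilon\downarrow0$, which proves $w\in\cl M$.

Under either closedness assumption, $\cl M\subseteq M+K$. As $w\notin M+\dot K$, we obtain $w\in\Min(M,K)$.\eop

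The next three theorems show that the hypotheses used so far are necessary. Each of them provides a counterexample for every choice of cones violating the hypothesis in question.

\stat{Theorem 5}{If $r<\rho(S,K)$, there are data for which $(P)$ has an efficient solution and $(D^L_r)$ is infeasible.}

\pf Let $\Psi$ and $\Lambda$ satisfy \eqref{rho} with $q=\rho(S,K)$ rows, and let $(P)$ be the problem
$$\Min\{y:\ \xi\in S,\ y\in\R^k,\ \Lambda y-\Psi\xi=0\}.$$
Every feasible $y$ has $\Lambda y\in\LL_q$, hence $y\notin-\dot K$. So the origin is efficient.

Suppose that $(\Lambda',Z,w)\in\cB^L_r$. Then $(\Lambda'-Z\Lambda)y+Z\Psi\xi\in\LL_r$ for all $y\in\R^k$ and $\xi\in S$. It follows that $\Lambda'=Z\Lambda$ and $Z\Psi(S)\subseteq\LL_r$. From \eqref{rho} we get $Z(\LL_q)\subseteq\LL_r$ and $Ze_q\in\dot\LL_r$. For $u\in\dot\LL_q$ and small $\varepsilon>0$, \eqref{eps} yields
$$Zu=Z(u-\varepsilon e_q)+\varepsilon Ze_q\in\dot\LL_r.$$
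As $\LL_q\cup(-\LL_q)=\R^q$, the map $Z:\R^q\to\R^r$ is injective. This is impossible for $r<q$.\eop

\stat{Theorem 6}{If $r\geq\rho(S,K)$ and $(BB)$ fails, there are data for which $L(\cA)$ is a nonempty affine subspace and $0\in\Max(W_r,K)\setminus L(\cA)$.}

\pf Let $B=\{g\in G:\lambda^Tg=1\}$ be an unbounded base of a face $G$ of $K$, and choose $d\in\R^k$ such that $d^Tg$ is unbounded above on $B$.

If $G\neq K$, the orthogonal projection of $K\setminus G$ onto $G^\perp$ is convex, and it omits $0$ because $K\cap\spn G=G$. Lemma 1 then gives a matrix which vanishes on $G$ and is lexicographically positive on $K\setminus G$. Append $\lambda^T$ to it as last row; if $G=K$, take this row alone. In both cases we obtain a matrix $\Lambda_0$, say with $q$ rows, such that $\Lambda_0(\dot K)\subseteq\dot\LL_q$ and $\Lambda_0(B)=\{e_q\}$. Lemma 2 with $Q=\Lambda_0(K)$ and $T=\{0\}$ yields $\Lambda=\Gamma\Lambda_0$ with
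$$\Lambda(\dot K)=\dot\LL_p,\qquad\Lambda(B)=\{e_p\}.$$
Put $M=\{y\in\R^k:\Lambda y=0,\ d^Ty=-1\}$, and let $(P)$ be the problem $\Min\{y:\xi\in S,\ y\in M\}$. Then $L(\cA)=M$ and $0\notin M$. Since $\Lambda$ has no zero on $\dot K$, condition \eqref{rec} holds and $0\notin M+\dot K$. So $0\in W_r$ by Theorem 2.

We claim that $\dot K\subseteq M+\dot K$. Let $y\in\dot K$. By \eqref{eps} there are $\varepsilon>0$ and $y_1\in K$ with $\Lambda y_1=\Lambda y-\varepsilon e_p$. Choose $g\in B$ such that $y_2=y_1+\varepsilon g$ satisfies $d^Ty_2\geq d^Ty+1$. Then $y_2\in\dot K$ and $\Lambda y_2=\Lambda y$. On the segment from $y$ to $y_2$ there is therefore a point $y'\in\dot K$ with $\Lambda y'=\Lambda y$ and $d^Ty'=d^Ty+1$. Thus $y-y'\in M$, which proves the claim.

In particular $M\neq\emptyset$. By the claim and Theorem 1, $W_r\cap\dot K=\emptyset$, so $0$ is maximal in $W_r$.\eop

\stat{Theorem 7}{If $r\geq\rho(S,K)$ and $S$ is not polyhedral, there are data with $0\in\Max(W_r,K)\setminus L(\cA)$.}

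\pf By a theorem of Mirkil \cite{Mi}, a finite-dimensional closed convex cone all of whose linear images are closed is polyhedral. Hence $\Theta(S)$ is not closed for some linear map $\Theta$; if $S$ is not closed, take the identity. Let $a\in\cl\Theta(S)\setminus\Theta(S)$ and let $a'$ be a relative interior point of $\Theta(S)$. For $t\geq0$ we have $a+ta'\in\Theta(S)$ if and only if $t>0$ (see \cite[Theorem 6.1]{RC}). Take $\Lambda$ with $\Lambda(\dot K)=\dot\LL_p$ as in Remark 1, and let $(P)$ be the problem
$$\Min\{y:\ \xi\in S,\ t\geq0,\ y\in\R^k,\ \Theta\xi-ta'=a,\ \Lambda y-te_p=0\}.$$
Then $L(\cA)=\{y:\Lambda y=te_p\mbox{ for some }t>0\}$, so $0\notin L(\cA)+K$. The last constraint ensures \eqref{rec}, hence $0\in W_r$ by Theorem 2. If $y\in\dot K$, then \eqref{eps} provides $\varepsilon>0$ and $y'\in\dot K$ with $\Lambda y'=\Lambda y-\varepsilon e_p$, i.e. $y-y'\in L(\cA)$. Therefore $\dot K\subseteq L(\cA)+\dot K$, and $0$ is maximal in $W_r$ by Theorem 1.\eop

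We can now collect these results into our main statement.

\stat{Corollary 1}{Let $S$ be a convex cone, $K\neq\{0\}$ a pointed convex cone and $r\geq1$.
\begin{itemize}
\item[(a)] $\Min(L(\cA),K)\subseteq\Max(W_r,K)$ holds for all data if and only if $r\geq\rho(S,K)$.
\item[(b)] $\Min(L(\cA),K)\subseteq\Max(W_r,K)\subseteq\cl L(\cA)$ holds for all data if and only if $r\geq\rho(S,K)$ and $K$ satisfies $(BB)$. In this case the first inclusion is an equality whenever $L(\cA)$ or $L(\cA)+K$ is closed.
\item[(c)] $\Min(L(\cA),K)=\Max(W_r,K)$ holds for all data if and only if $r\geq\rho(S,K)$, $K$ satisfies $(BB)$ and $S$ is polyhedral.
\end{itemize}}

\pf Part (a) follows from Theorems 3 and 5, and part (b) from (a) and Theorems 4 and 6. If $S$ is polyhedral, then $L(\cA)$ is polyhedral by \cite[Theorem 19.3]{RC} and hence closed. So the conditions in (c) are sufficient by (b). They are necessary by Theorems 5, 6 and 7.\eop

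\section{Comparisons to the classical duals and the number of levels}

For polyhedral constraints the dual can be written in the form used in \cite{BGW}, and the number of levels depends on $K$ alone.

\stat{Theorem 8}{Let $S$ be polyhedral. Then $\rho(S,K)=\rho(K)$, and for every $r$ and all data
$$W_r=V_r-K,\qquad\Max(W_r,K)=\Max(V_r,K).$$
In particular, $\Min(L(\cA),K)=\Max(V_r,K)$ holds for all data if and only if $r\geq\rho(K)$ and $K$ satisfies $(BB)$.}

\pf If $(\Lambda,U,v)\in\cB_r$ and $y\in K$, then $(\Lambda,\Lambda U,Ub+v-y)\in\cB^L_r$. Hence $V_r-K\subseteq W_r$.

Conversely, let $(\Lambda,Z,w)\in\cB^L_r$. Truncate, and apply Lemma 2 to $Q=\Lambda(K)$ and the polyhedral cone $T=(\Lambda L-ZA)(X)+\R_+(Zb-\Lambda w)$. We obtain $(\Lambda',Z',w)\in\cB^L_p$ with $p\leq r$ and $\Lambda'(\dot K)=\dot\LL_p$. In particular $\Lambda'$ is surjective, so $Z'=\Lambda'U$ for some $U$. There is also $y\in K$ with $\Lambda'y=Z'b-\Lambda'w$. For $v=w+y-Ub$ we have $\Lambda'v=0$ and $(\Lambda',U,v)\in\cB_p$. Thus $w+y\in V_p\subseteq V_r$, and $W_r=V_r-K$. As $\dot K+K=\dot K$, the sets $V_r-K$ and $V_r$ have the same maximal elements.

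In this argument $p\leq\rho(K)$, so $W_r\subseteq W_{\rho(K)}$ for every $r$. By Theorem 3, $W_{\rho(K)}\neq\emptyset$ whenever $(P)$ has an efficient solution. Theorem 5 now gives $\rho(K)\geq\rho(S,K)$, and Remark 1 gives the reverse inequality. The last assertion follows from Corollary 1(c).\eop

The case $r=1$ gives back the theorem of \cite{BGW} and shows that, with one level, neither of its hypotheses can be weakened.

\stat{Corollary 2}{The equality $\Min(L(\cA),K)=\Max(W_1,K)$ holds for all data if and only if $S$ is polyhedral and $K$ is closed. In particular, the classical problem and $(D)$ have the same efficient values for all data if and only if $K$ is closed.}

\pf Let $K$ be closed. Then every face $G=K\cap\spn G$ is closed. If $G\neq\{0\}$, each $\lambda\in G^{*0}$ has a positive minimum on the unit vectors of $G$, so $(BB)$ holds. If $\Lambda(\dot K)=\dot\LL_p$, then $K\cap\ker\Lambda=\{0\}$, so $\LL_p=\Lambda(K)$ is closed by \cite[Theorem 9.1]{RC}. This forces $p=1$, hence $\rho(K)=1$. For polyhedral $S$ the equality follows from Theorem 8.

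Conversely, assume the equality for all data. By Corollary 1(c), $S$ is polyhedral, $(BB)$ holds and $\rho(K)=1$. Thus $K^{*0}\neq\emptyset$. Suppose that $d\in\cl K\setminus K$. By $(BB)$ each $\lambda\in K^{*0}$ satisfies an inequality $\|y\|\leq c\lambda^Ty$ on $\cl K$, so $\lambda^Td>0$. In particular $-d\notin K$. Choose data with $L(\cA)=\R d$. Then $0$ is minimal, hence $0\in W_1$. By \eqref{weak}, some $\lambda\in K^{*0}$ is nonnegative on $\R d$, which contradicts $\lambda^Td>0$. The assertion on $(D)$ follows from Theorem 8.\eop

\rem{2} Many nonclosed cones satisfy $(BB)$. Let $K_1,\dots,K_t$, $t\geq2$, be pointed closed convex cones different from $\{0\}$. Let $K$ consist of $0$ and the block vectors $(y^1,\dots,y^t)$ whose first nonzero block $y^i$ lies in $K_i$. This cone models groups of objectives ranked by priority. Take $u\in\dot K$ supported in the last block. If a face $G$ contains a vector $g$ with an earlier nonzero block, then $g=(g-\tau u)+\tau u$ shows that $u$ and $g-\tau u$ lie in $\dot G$ for all $\tau>0$, so $G$ has no base. All other faces are faces of the closed cone $\{0\}\times K_t$. Hence $(BB)$ holds, and the classical problem always has the same efficient values as $(D_k)$. For $(D)$ this is false by Corollary 2.

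\rem{3} Let $s=0$. By \eqref{weak} and linear programming duality, $\bar x\in\cA$ is properly efficient if and only if $L\bar x\in W_1$. So Theorems 3 and 5 give the exact range of \cite[Theorem 1]{BGW}: efficiency and proper efficiency coincide for all data if and only if $\rho(K)=1$. This condition and $(BB)$ are independent. For $K=\inte\R^k_+\cup\{0\}$ with $k\geq2$, every surjective linear image of $\dot K$ is open, so $\rho(K)=1$, while the base $\{y\in K:y_1=1\}$ is unbounded. The cone $K=\LL_k$ satisfies $(BB)$ by Remark 2 and has $\rho(K)=k$.

\medskip
Finally we estimate $\rho(S,K)$ for nonpolyhedral constraints. For a convex cone $C$ let $\ell(C)$ be the largest number of members of a strictly decreasing chain of nonpolyhedral faces of $C$. For closed cones this is the distance to polyhedrality of Louren\c co, Muramatsu and Tsuchiya \cite{LMT}, and the upper bound below parallels their bound for facial reduction over a product of cones. Let $\PS^p_+$ be the cone of symmetric positive semidefinite matrices of order $p$. Its faces are copies of $\PS^j_+$, $0\leq j\leq p$, and $\ell(\PS^p_+)=p-1$ (see \cite[Example 1]{LMT}). The map $\sigma_p$ used for the lower bound is modelled on the standard examples of large singularity degree (cf. \cite{St}).

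\stat{Theorem 9}{One always has $\rho(S,K)\leq\ell(S)+\ell(K)+1$. For $p,q\geq2$,
$$\rho(\PS^p_+,\PS^q_+)=p+q-1,\qquad\rho(\PS^p_+,K)=p\quad\mbox{if $K$ is polyhedral.}$$}

\pf Let $\Psi$ and $\Lambda$ satisfy \eqref{rho}. Since $\LL_r\cap H_i$ is a face of $\LL_r$, the sets $S_i=S\cap\Psi^{-1}(H_i)$ and $K_i=K\cap\Lambda^{-1}(H_i)$ are faces of $S$ and $K$, and
$$\Psi(S_i)+\Lambda(K_i)=\LL_r\cap H_i.$$
Fix $i<r$. If $S_i$ is polyhedral or $S_{i+1}=S_i$, then $u_{i+1}+cu_i\geq0$ on $\Psi(S_i)$ for all large $c$. In the first case this is checked on generators, as in Lemma 2, and in the second case $u_i=0\leq u_{i+1}$ there. The same applies to $K_i$. But no such inequality holds on all of $\LL_r\cap H_i$. So for each $i<r$, either $S_i$ is nonpolyhedral and differs from $S_{i+1}$, or $K_i$ is nonpolyhedral and differs from $K_{i+1}$. Counting these indices gives $r-1\leq\ell(S)+\ell(K)$.

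For the lower bounds define, for a symmetric matrix $Y$ of order $p$,
$$\sigma_p(Y)=(Y_{11},\ Y_{22}+Y_{1p},\ \dots,\ Y_{p-1,p-1}+Y_{p-2,p},\ Y_{p-1,p})^T\in\R^p,$$
so that $\sigma_2(Y)=(Y_{11},Y_{12})^T$. A positive semidefinite matrix with a zero diagonal entry has a zero row at that place. By induction, if $Y\in\PS^p_+$ and the first $j\leq p-1$ coordinates of $\sigma_p(Y)$ vanish, then so do the first $j$ rows of $Y$. Hence $\sigma_p(\PS^p_+)\subseteq\LL_p$, and $Y_{pp}>0$ whenever $0\neq Y\in\PS^p_+$ and $\sigma_p(Y)=0$.

Every $u\in\dot\LL_p$ with leading index $j<p$ belongs to $\sigma_p(\PS^p_+)$. Indeed, put $Y_{jj}=u_j$ and $Y_{ii}=1$ for $j<i<p$. For $j\leq i<p$ choose $Y_{ip}=Y_{pi}$ so that coordinate $i+1$ of $\sigma_p(Y)$ equals $u_{i+1}$. Let all other entries except $Y_{pp}$ be zero. For large $Y_{pp}$ the Schur complement criterion gives $Y\in\PS^p_+$. Consequently,
\begin{equation}\label{sigma}
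\sigma_p(\PS^p_+)+\R_+e_p=\LL_p.
\end{equation}
If $K$ is polyhedral, take $\lambda\in K^{*0}$, $\Psi=\sigma_p$ and $\Lambda y=(\lambda^Ty)e_p$. Then \eqref{rho} holds with $p$ rows, while $\ell(K)=0$.

If $K=\PS^q_+$, put $r=p+q-1$ and
$$\Psi Y=\begin{pmatrix}0\\ \sigma_p(Y)\end{pmatrix}\in\R^{q-1}\times\R^p,\qquad
\Lambda Y'=\begin{pmatrix}\sigma_q(Y')\\ 0\end{pmatrix}+Y'_{qq}e_r\in\R^q\times\R^{p-1}.$$
By the above, $\Lambda(\dot K)\subseteq\dot\LL_r$ and $e_r\in\Lambda(K)$. The cone $Q=\Psi(\PS^p_+)+\Lambda(K)\subseteq\LL_r$ contains $\LL_r\cap H_q$ by \eqref{sigma}. If $u\in\dot\LL_r$ has leading index less than $q$, choose $Y'\in K$ with $\sigma_q(Y')=(u_1,\dots,u_{q-1},u_q-1)^T$. Then $u-\Lambda Y'\in\LL_r\cap H_q$, so $u\in Q$. Thus $Q=\LL_r$ and \eqref{rho} holds.\eop

\rem{4} With the usual order $K=\R^k_+$ and a semidefinite variable of order $p$, exactly $p$ levels are needed in the worst case, whatever the number of objectives and linear constraints. A second level can be necessary even for a compact, strictly feasible problem. Take $K=\R^2_+$ and $S=\{(\xi_0,\xi_1,\xi_2):\xi_0\geq(\xi_1^2+\xi_2^2)^{1/2}\}$, a copy of $\PS^2_+$, and minimize $(\xi_1,\xi_2)^T$ subject to $\xi_0=1$. Then $L(\cA)$ is the unit disc. Its minimal point $w=(-1,0)^T$ minimizes no functional from $K^{*0}$, so $w\notin W_1$. It is attained in $(D^L_2)$ with $\Lambda$ the identity and $Z=(-1,0)^T$.

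\section{Conclusions}

For all finite-dimensional convex cones $S$ and $K$, with $K\neq\{0\}$ pointed, the dual with $\rho(S,K)$ levels attains every efficient value of $(P)$, and no smaller number of levels does so for all data. With $r\geq\rho(S,K)$, the chain
$$\Min(L(\cA),K)\subseteq\Max(W_r,K)\subseteq\cl L(\cA)$$
holds for all data precisely when no face of $K$ has an unbounded base. The first inclusion is an equality for all data precisely when, in addition, $S$ is polyhedral. In that case $\rho(K)\leq k$ levels suffice and the dual keeps the objective function $Ub+v$. The theorem of Bo\c t, Grad and Wanka is the sufficiency part of the case $r=1$.

\end{document}
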